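# Polynomial-time sampling of the first zero in probabilistic multi-counter automata, and the complexity of approximating termination probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic quantities in the analysis of a probabilistic counter system are its *termination probabilities*: the probabilities that some counter runs out, and that this first happens in a given control state. For one counter with unit updates, Stewart, Etessami and Yannakakis showed that they can be approximated in P-time. For several counters, the best published bound that we know of is exponential in the size of the automaton and doubly exponential in the number of counters.

We give a randomized algorithm that samples the time and the configuration at which the first counter runs out, or reports that none ever does. It achieves total variation error $\epsilon$ in time polynomial in the size of the automaton and in $\log(1/\epsilon)$, in the Turing model. The number of counters is part of the input, updates are written in binary, and nothing is assumed about drift or connectivity. Hence termination probabilities can be estimated within additive error $\epsilon$ in randomized time polynomial in the size and in $1/\epsilon$. The same holds for the probability of any fixed $\omega$-regular property of the run stopped at termination.

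When $\epsilon$ is given in binary, we show that approximating termination probabilities is polynomial-time equivalent to #P. It is #P-hard already for two counters with unit updates. So the one-counter theorem, with its logarithmic dependence on $1/\epsilon$, does not extend to two counters unless #P functions are computable in P-time.

## 1 Introduction

Finite Markov chains equipped with unbounded counters are among the most widely used infinite-state stochastic models. With a single counter that changes by at most one per step, they are the probabilistic 1-counter automata (p1CAs) of verification and the discrete-time quasi-birth-death processes of queueing theory. With several counters they include probabilistic vector addition systems and Markov-modulated random walks in an orthant. They also describe probabilistic loops that have a finite-state body, constant increments, and a conjunction of linear inequalities as the guard.

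The first question about such a model is whether, when, and in which state a counter runs out. We call this event *termination*. Direct simulation does not answer the question efficiently, because termination can take exponentially many steps. For one counter with unit updates, the termination probabilities are the least fixed point of a small monotone polynomial system. No such system is known for two counters. Indeed, the generating functions of many walks in the quarter plane are not even holonomic [14].

**Previous Work.** Etessami, Wojtczak and Yannakakis [7] approximated the termination probabilities of a p1CA with polynomially many arithmetic operations. Brázdil, Kiefer and Kučera [4] extended this to $\omega$-regular model checking. Stewart, Etessami and Yannakakis [18] analyzed a rounded form of Newton's method and obtained, for both problems, deterministic Turing time polynomial in the size of the automaton and in $\log(1/\epsilon)$. Their theorem is our starting point: we ask how much of this tractability survives beyond one counter.

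The closest earlier work is by Brázdil, Kiefer, Kučera, Novotný and Katoen [5]. For $d$ counters with unit updates, they approximate the probability that some counter reaches zero. Their algorithm is deterministic. Its running time is polynomial in $\log(1/\epsilon)$, exponential in the size of the automaton, and doubly exponential in $d$. They also observe that approximation is uncomputable when two counters may be tested for zero without restriction. Haase, Kiefer and Lohrey [12, 13] study Markov chains with binary costs, and give hardness results and upper bounds in the counting hierarchy. Their events concern the total cost of a run, whereas termination depends on all of its prefixes.

Our algorithm also draws on work in simulation. Advancing a walk by large steps that stay away from the boundary goes back to the walk on spheres [17]. Bringmann et al. [6] do this for simple random walk in the plane, using fast binomial sampling. Athènes and Bulatov [1] sample the exit of a finite Markov chain from a set of states without following the path. Local access to very long random sequences and walks is studied in [10, 3, 2]. The extrema of one-dimensional Lévy processes can be simulated by stick-breaking [11]. We know of no earlier polynomial bound for the first exit of a general Markov-modulated walk.

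**Our Results.** Let $M$ be an automaton with any number of counters, whose probabilities, updates and initial values are given in binary.

1. The time and configuration of termination, or the fact that the run never terminates, can be sampled within total variation distance $\epsilon$ in time polynomial in $|M|$ and $\log(1/\epsilon)$ (Theorem 2).
2. Termination probabilities can be estimated within additive error $\epsilon$ in randomized time polynomial in $|M|$ and $1/\epsilon$ (Corollary 1). So can the probability of a fixed $\omega$-regular property of the run stopped at termination (Theorem 5).
3. With one call to a #P oracle, the same quantities can be approximated in deterministic time polynomial in $|M|$ and $\log(1/\epsilon)$. This high-precision problem is #P-hard for two counters with unit updates (Theorem 3).
4. If the automaton has zero tests or other linear tests, $T$ steps can be simulated in time polynomial in $|M|$, $\log T$, $\log(1/\epsilon)$, and a bound on the number of steps at which a test changes its truth value (Theorem 4).

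Together with [18], this gives the following picture for additive approximation of termination probabilities.

| | error $1/\mathrm{poly}$ | error $2^{-\mathrm{poly}}$ |
|---|---|---|
| one counter, unit updates | P-time [18] | P-time [18] |
| one counter, binary updates | randomized P-time | #P-equivalent |
| two or more counters, unit or binary updates | randomized P-time | #P-equivalent |

The algorithm advances in *leaps*. A leap is a run of a finite absorbing Markov chain, and its net effect can be sampled quickly. The difficulty is to choose the leaps so that none of them passes over termination, while polynomially many suffice. The distance to the boundary alone is a poor guide. A counter may oscillate along with the control state and return to the value 1 exponentially often, and different cycles may act on exponentially different time scales.

We therefore attach a *monitor* to each pair of a counter and a control state. The values of the counter at visits to the state form an ordinary random walk, with some characteristic function $\varphi$. We show that a monitor can guard against unnoticed moves of size about $2^k$ by raising random alarms at a rate of $\mathrm{poly}\cdot|1-\varphi(2^{-k})|$ per visit. Such moves matter only when the walk is within $O(2^k)$ of zero. By the Wiener–Hopf factorization, the expected number of those visits before termination is $O(1/|1-\varphi(2^{-k})|)$. The two factors cancel, whatever the automaton is.

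Section 2 gives definitions and two preliminary lemmas, which are proved in the appendix. Section 3 contains the main argument, for automata that stop with a small probability at every step. Section 4 treats general automata and proves the lower bound. Section 5 gives applications.

## 2 Definitions and Background

A **probabilistic multi-counter automaton** (pMCA) $M$ with $d$ counters has a set $V$ of $n$ control states and a finite set of transitions $e=(u,p_e,w_e,u')$. Here $u,u'\in V$, the probability $p_e$ is a positive rational, and $w_e\in\mathbb Z^d$ is the *update*. The probabilities of the transitions leaving each state sum to 1. We speak of *unit updates* if every $w_e$ lies in $\{-1,0,1\}^d$.

The automaton comes with an initial state $s_0$ and a vector $X_0$ of positive integers. Its encoding size, with all numbers in binary, is $|M|$. We write $W$ for the largest absolute value of an entry of $X_0$ or of an update. Superscripts denote coordinates, and $\log$ is to base 2.

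At step $t\ge1$ the automaton picks a transition $e_t$ leaving $s_{t-1}$, moves to its target $s_t$, and sets $X_t=X_{t-1}+w_{e_t}$. The **termination time** is
$$\tau=\min\{t: X_t^c\le 0\text{ for some }c\in\{1,\dots,d\}\},$$
with $\tau=\infty$ if there is no such $t$. The **termination probabilities** are $\Pr(\tau<\infty,\ s_\tau\in F)$, for $F\subseteq V$. For $d=1$ and unit updates they are the quantities computed in [18]. Transitions that test for zero cannot be used before time $\tau$, so we omit them until Section 5.

It is convenient to let the run continue after $\tau$, with counters in $\mathbb Z$. Then $(s_t)$ is a finite Markov chain, and almost surely it enters a bottom strongly connected component (BSCC). The **outcome** of a run is $(\tau,s_\tau,X_\tau)$ if $\tau<\infty$. Otherwise it is $(\infty,\mathcal C)$, where $\mathcal C$ is the BSCC entered.

To **$\epsilon$-sample** a random variable is to produce an output whose law is within total variation distance $\epsilon$ of the law of that variable. Algorithms are Turing machines with fair coins, and all time bounds are worst-case bounds.

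We need two preliminary facts. The first combines known techniques, namely binomial sampling and recursive sampling of midpoints (see [10, 6, 8, 2]).

**Lemma 1.** *Suppose we are given a finite Markov chain with rational probabilities and possibly parallel transitions, a start state, a power of two $T$, and $\delta>0$. The vector that counts how often each transition is used in the first $T$ steps can be $\delta$-sampled in time polynomial in the size of the chain, $\log T$ and $\log(1/\delta)$.*

The second says that the outcome is settled after exponentially many steps. For unit updates, tail bounds of this kind appear in [4].

**Lemma 2.** *Given $M$ and $\epsilon>0$, one can compute an integer $T_0$, in time polynomial in $|M|$ and $\log(1/\epsilon)$, with the following property. With probability at least $1-\epsilon$, the state $s_{T_0}$ lies in a BSCC, and either $\tau\le T_0$ or $\tau=\infty$.*

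## 3 Stopping Multi-Counter Automata

Let $\gamma\le 1/2$ be a negative power of two. The *stopping automaton* $M_\gamma$ is obtained from $M$ by multiplying all probabilities by $1-\gamma$ and giving every $u\in V$ a transition $(u,\gamma,\mathbf 0,\bot)$ to a new state $\bot$. A run ends at the time $\zeta$ when it enters $\bot$.

Equivalently, $\zeta$ is independent of the run of $M$, with $\Pr(\zeta>t)=(1-\gamma)^t$, and the two automata agree at all times $t<\zeta$. Note that $\mathbb E\zeta=1/\gamma$. In this section, transitions and their probabilities are those of $M_\gamma$.

**Theorem 1.** *Let $\rho=\min\{\tau,\zeta-1\}$. The triple $(\rho,s_\rho,X_\rho)$ can be $\epsilon$-sampled in time polynomial in $|M|$, $\log(1/\gamma)$ and $\log(1/\epsilon)$.*

The proof takes up the rest of this section. Let $m=\lceil\log(4/\epsilon)\rceil$, let $T$ be the least power of two with $T\ge m/\gamma$, and put
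$$K=\lceil\log (W(T+1))\rceil,\qquad L=3\big(m+\lceil\log(dT(K+1))\rceil\big).$$
The numbers $\log T$, $K$ and $L$ are polynomially bounded, and
$$\Pr(\zeta>T)\le\frac\epsilon4,\qquad dT(K+1)e^{-L/3}\le\frac\epsilon4. \tag{1}$$
Up to time $T$, every counter value and every difference of two values of one counter is at most $2^K$ in absolute value.

### 3.1 The time a random walk spends near zero

Let $\mu$ be a nonnegative measure on $\mathbb Z$ of total mass less than 1, and let $\varphi(\theta)=\sum_y\mu(y)e^{i\theta y}$. Consider the walk $S_0,S_1,\dots$ that moves by $y$ with probability $\mu(y)$ and is killed with the remaining probability. The next lemma follows from the classical ladder decomposition [9, Chapters XII and XVIII]. What matters to us is that its constant depends on neither $\mu$ nor the starting point.

**Lemma 3.** *Let $x,R\ge1$ be integers, let $S_0=x$, and let $0<\theta\le 3/R$. Let $G$ be the expected number of $j\ge0$ such that the walk is alive at time $j$, all of $S_0,\dots,S_j$ are positive, and $S_j\le R$. Then*
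$$G\cdot|1-\varphi(\theta)|\le 36.$$

*Proof.* Give a finite sequence of steps $y_1,\dots,y_j$ the weight $\prod_l\mu(y_l)$. Its partial sums include the empty sum 0. Define:

- $u^-(z)$, the total weight of sequences with sum $-z$ whose last partial sum is strictly below all earlier ones;
- $u^+(z)$, the total weight of sequences with sum $z$ whose partial sums are all nonnegative.

Both classes contain the empty sequence. Reversing the steps shows that $u^+(z)$ is also the weight of sequences with sum $z$ whose last partial sum is at least as large as all earlier ones.

Let $H^-$ be the value of $S_0-S_j$ at the first $j$ with $S_j<S_0$. Let $H^+$ be the value of $S_j-S_0$ at the first $j\ge1$ with $S_j\ge S_0$. Either variable is $\infty$ if the walk is killed first. Cutting a sequence at its successive records gives
$$u^\pm(z)=\sum_{l\ge0}\Pr(H_1^\pm+\dots+H_l^\pm=z),$$
where the $H^\pm_l$ are independent copies of $H^\pm$. Put $\chi^\pm=\mathbb E[e^{\pm i\theta H^\pm};H^\pm<\infty]$.

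Every sequence splits uniquely, at the first time it attains its minimum, into a sequence of the first class followed by one of the second. Multiply each weight by $e^{i\theta\cdot\text{sum}}$ and add over all sequences. The series converge absolutely because $\mu$ has mass less than 1. We get $(1-\varphi(\theta))^{-1}=(1-\chi^-)^{-1}(1-\chi^+)^{-1}$, that is,
$$1-\varphi(\theta)=(1-\chi^-)(1-\chi^+). \tag{2}$$

Let $N^\pm=\sum_{z=0}^{R-1}u^\pm(z)$. A path counted by $G$ has its minimum in $\{1,\dots,R\}$ and ends at most $R-1$ above that minimum. Hence
$$G\le\sum_{y=1}^Ru^-(x-y)\cdot N^+\le N^-N^+. \tag{3}$$
For the second inequality, restart the sums $H^-_1+\dots+H^-_l$ when they first fall in the relevant interval of $R$ consecutive integers.

Now fix a sign and drop it from the notation. Let $\nu$ be the first $l$ with $H_1+\dots+H_l\ge R$. Then $\mathbb E\nu=N$ and $\sum_{l\le\nu}\min\{H_l,R\}\le2R$. Wald's identity gives $N\cdot\mathbb E\min\{H,R\}\le2R$. On the other hand,
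$$|1-\chi|\le\mathbb E\min\{2,\theta H\}\le\frac3R\,\mathbb E\min\{H,R\}.$$
Thus $N^\pm|1-\chi^\pm|\le6$, and the lemma follows from (2) and (3). ∎

### 3.2 Monitors

Fix a counter $c$, a state $v\in V$, and a *scale* $k\in\{0,\dots,K\}$. Let $\theta=2^{-k}$. An *excursion* from $v$ is the part of the run from a visit to $v$ until the next visit to $v$ or to $\bot$.

For a run started in $u$, let $\sigma\ge0$ be the first time at $v$, and define
$$g(u)=\mathbb E_u\big[e^{i\theta(X^c_\sigma-X^c_0)};\ \sigma<\zeta\big].$$
Then $|g|\le1$, $g(v)=1$, $g(\bot)=0$, and
$$g(u)=\sum_{e=(u,p_e,w_e,u')}p_e\,e^{i\theta w^c_e}g(u')\qquad(u\in V\setminus\{v\}). \tag{4}$$
Let $\varphi_k$ be the value of the right-hand side for $u=v$. The values of counter $c$ at successive visits to $v$ form a killed walk as in Section 3.1. Its step measure has mass at most $1-\gamma$, and $\varphi_k=\varphi(2^{-k})$.

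For a transition $e$ from $u$ to $u'$, define
$$\Delta_e=e^{i\theta w_e^c}g(u')-g(u),\qquad \kappa(u)=\Big|\sum_{f\text{ leaving }u}p_f\Delta_f\Big|+\sum_{f\text{ leaving }u}p_f|\Delta_f|^2,$$
$$b_k(e)=L^2\big(|\Delta_e|^2+\kappa(u)\big).$$
By (4), the sum $\sum_f p_f\Delta_f$ is $0$ for $u\ne v$ and is $\varphi_k-1$ for $u=v$. The number $b_k(e)$ will be the alarm rate that scale $k$ assigns to $e$.

**Lemma 4.** *The expected sum of $b_k(e_t)$ over one excursion from $v$ is at most $5L^2|1-\varphi_k|$.*

*Proof.* Since $|g(u')|=|g(u)+\Delta_e|$, summing over the transitions that leave $u$ gives
$$\sum_ep_e\big(|g(u')|^2-|g(u)|^2\big)=\sum_ep_e|\Delta_e|^2+\mathbf 1[u=v]\cdot2\,\mathrm{Re}(\varphi_k-1).$$
Add this identity along an excursion and take expectations. An excursion has finite expected length and leaves $v$ exactly once. The left-hand side telescopes to a number that is at most 0, because $|g|\le1=g(v)$. So the expected sum of $|\Delta_{e_t}|^2$ is at most $2|1-\varphi_k|$. The expected sum of $\kappa(s_{t-1})$ is then at most $3|1-\varphi_k|$. ∎

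For each *level* $j\in\{0,\dots,K\}$ and each transition $e$, choose a multiple $a_j(e)$ of $\gamma/4$ such that
$$\min\Big\{1,\sum_{k=j}^Kb_k(e)\Big\}\ \le\ a_j(e)\ \le\ \min\Big\{1,\ \gamma+\sum_{k=j}^Kb_k(e)\Big\}. \tag{5}$$

These numbers can be computed in polynomial time, for all $c$ and $v$. The coefficient matrix on the right of (4) has $\infty$-norm at most $1-\gamma$. Replacing each $e^{i\theta w_e^c}$ by a rational approximation with error $\eta\le\gamma/2$ therefore changes the solution by at most $2\eta/\gamma$. So polynomially many bits suffice to obtain the sum in (5) within $\gamma/4$. Add $\gamma/4$ to this approximation, round up to a multiple of $\gamma/4$, and truncate at 1.

We now describe a procedure that watches the run step by step. Section 3.3 shows how to execute it quickly.

There is one **monitor** for each pair $(c,v)$. At any time it is either *idle*, or *armed* with a positive integer $x$, its *reference*. The level of an armed monitor is $j=\lfloor\log x\rfloor$. A monitor assigns a *threshold* to each transition $e$:

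- if it is armed at level $j$, the threshold is $a_j(e)$;
- if it is idle, the threshold is 1 if $e$ enters $v$, and 0 otherwise.

Let $U_1,U_2,\dots$ be independent uniform variables in $[0,1)$, independent of the run. A monitor **rings** at step $t$ if $U_t$ is smaller than the threshold that it assigned to $e_t$ at time $t-1$.

Initially all monitors are idle. The procedure makes an **inspection** at time 0, at time $\zeta$, and at every time when some monitor rings. An inspection at time $t$ does the following.

1. If $t=\zeta$, output $(t-1,s_{t-1},X_{t-1})$ and halt.
2. If some counter is at most 0, output $(t,s_t,X_t)$ and halt.
3. Make every monitor that has just rung idle.
4. Arm every idle monitor $(c,v)$ that has $v=s_t$, with reference $X^c_t$.

Nothing changes between inspections. The procedure gives up if it has not halted by time $T$. Observe that whenever $s_t=v$ and the procedure continues, monitor $(c,v)$ is armed at time $t$.

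A **fault** occurs at time $t$ if some monitor $(c,v)$ with $v=s_t$ was armed at time $t-1$, with reference $x$ and level $j$, does not ring at step $t$, and yet
$$|X^c_t-x|\ge2^j.$$
Let $\omega$ be the minimum of $\tau$, $\zeta$, $T$, and the time of the first fault.

**Lemma 5.** *The probability of a fault at time $\omega$ is at most $\epsilon/4$.*

*Proof.* Condition on the history up to a time $t_0<\omega$ at which step 4 arms the monitor $(c,v)$, with reference $x$ and level $j$. Fix $k\in\{j,\dots,K\}$, and let $\theta,g,\Delta,\kappa$ be those of scale $k$. For $t\ge t_0$, put
$$Z_t=e^{i\theta(X^c_t-x)}g(s_t),$$
$$Y_t=\exp\big(L(1-\mathrm{Re}\,Z_t)\big)\cdot\mathbf 1[\text{the monitor does not ring at steps }t_0+1,\dots,t].$$
Then $Y_{t_0}=1$. We claim that $Y$, stopped at $\omega$, is a supermartingale.

Suppose that $t<\omega$, $Y_t>0$ and $s_t=u$. For $e$ leaving $u$, let $y_e=-L\,\mathrm{Re}\big(e^{i\theta(X_t^c-x)}\Delta_e\big)$. The conditional expectation of $Y_{t+1}/Y_t$ is
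$$\sum_ep_e(1-a_j(e))\exp(y_e). \tag{6}$$
If $L^2\kappa(u)\ge1$, then every $a_j(e)$ equals 1 by (5), and (6) is 0. So assume $L^2\kappa(u)<1$. We show that, for every $e$,
$$(1-a_j(e))\exp(y_e)\le(1-L^2\kappa(u))(1+y_e+y_e^2).$$
If $a_j(e)=1$, this holds because the right-hand side is positive. Otherwise $b_k(e)\le a_j(e)<1$. Then $|y_e|\le L|\Delta_e|<1$, so $\exp(y_e)\le1+y_e+y_e^2$, and also $1-a_j(e)\le1-L^2\kappa(u)$.

By the definition of $\kappa$, and since $L\ge1$, we have $\sum_ep_e(y_e+y_e^2)\le L^2\kappa(u)$. Hence (6) is at most $(1-L^2\kappa(u))(1+L^2\kappa(u))\le1$. This proves the claim. By the maximal inequality for nonnegative supermartingales, $Y$ reaches $e^{L/3}$ with probability at most $e^{-L/3}$.

Now suppose that the monitor, not having rung since $t_0$, causes a fault at time $\omega$. Then $2^k\le|X^c_\omega-x|<2^{k+1}$ for some $k\in\{j,\dots,K\}$. Since $g(s_\omega)=g(v)=1$, for this $k$ we have
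$$1-\mathrm{Re}\,Z_\omega\ge1-\cos1>\tfrac13,$$
so $Y_\omega>e^{L/3}$. There are at most $T$ choices of $t_0$, at most $d$ monitors armed at each of them, and at most $K+1$ scales. The lemma follows from (1). ∎

**Lemma 6.** *Let $\Lambda=365\,dn(K+1)L^2$, and let $t_0\le\omega$ be a stopping time. Given the history up to $t_0$, the expected number of steps in $(t_0,\omega]$ at which some monitor rings is at most $\Lambda$.*

*Proof.* All expectations are conditional on the history up to $t_0$. Fix a monitor $(c,v)$, and let $A$ be the number of times in $(t_0,\omega]$ that it rings while armed. If it rings while idle before time $\omega$, it is armed at once. So it rings at most $2A+1$ times in all.

The monitor can be armed only at $v$. Hence the steps up to the first visit to $v$ at or after $t_0$ contribute at most 1 to $A$. Each remaining step belongs to an excursion that starts with a visit to $v$ at some time $t_1\in[t_0,\omega)$.

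At such a time the monitor is armed, say with reference $x$ and level $j$. Either it has just been armed, or it did not ring and there was no fault. In both cases $|X^c_{t_1}-x|<2^j$. As $x<2^{j+1}$, we obtain
$$0<X^c_{t_1}<3\cdot2^k\qquad\text{for all }k\ge j. \tag{7}$$
During this excursion the monitor uses the thresholds $a_j$ for as long as it stays armed. By (5) and Lemma 4, the expected contribution of the excursion to $A$ is at most
$$\gamma\cdot\mathbb E[\text{length of the excursion}]+\sum_{k=j}^K5L^2|1-\varphi_k|.$$

The excursions have expected total length at most $1/\gamma$. Let $G_k$ be the expected number of visits to $v$ in $[t_0,\omega)$ at which counter $c$ is at most $3\cdot2^k$. By (7),
$$\mathbb EA\le2+5L^2\sum_{k=0}^KG_k|1-\varphi_k|.$$
Counter $c$ is positive at all times before $\omega$. So Lemma 3, with $R=3\cdot2^k$ and $\theta=2^{-k}$, gives $G_k|1-\varphi_k|\le36$. Therefore
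$$\mathbb E[2A+1]\le5+360(K+1)L^2\le365(K+1)L^2.$$
Summing over the $dn$ monitors completes the proof. ∎

### 3.3 Proof of Theorem 1

*The output of the procedure.* Suppose that $\zeta\le T$ and that there is no fault at time $\omega$. Then $\omega=\min\{\tau,\zeta\}$, and the procedure does not halt before $\omega$. If $\zeta\le\tau$, it halts at time $\zeta$ with the correct output.

If $\tau<\zeta$, choose $c$ with $X^c_\tau\le0$ and consider the monitor $(c,s_\tau)$. If it was idle at time $\tau-1$, it rings at step $\tau$. If it was armed with reference $x$ and level $j$, then $|X^c_\tau-x|\ge x\ge2^j$. Since there is no fault, it rings in this case too. So there is an inspection at time $\tau$, and the output is correct.

By (1) and Lemma 5, the procedure thus outputs $(\rho,s_\rho,X_\rho)$ at time $\omega$ with probability at least $1-\epsilon/2$.

*The number of inspections.* By Lemma 6 and Markov's inequality, after any stopping time $t_0\le\omega$ the conditional probability of $2\Lambda$ further ringing steps by time $\omega$ is at most $1/2$. Apply this $m$ times in succession, and let $Q=2\Lambda m$. With probability at least $1-2^{-m}\ge1-\epsilon/4$, there are fewer than $Q$ ringing steps in $(0,\omega]$, and hence at most $Q$ inspections.

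*Leaps.* It remains to get from one inspection to the next in polynomial time. In between, the thresholds are constant. Let $r_e$ be the largest threshold assigned to $e$, except that $r_e=1$ if $e$ enters $\bot$. Form a finite Markov chain in which $e$ is replaced by two copies:

- a *silent* copy, with probability $p_e(1-r_e)$ and the same target as $e$;
- a *loud* copy, with probability $p_er_e$, leading to a new absorbing state.

The run up to the next inspection has the law of this chain up to absorption.

Use Lemma 1 to $\delta$-sample the transition counts of $T$ steps of this chain. If no loud copy was used, or the next inspection would come after time $T$, give up. Otherwise the counts determine the elapsed time, the new counter values, and the last transition $e$, which is the one whose loud copy was used.

Given these data, $U_t$ is uniform in $[0,r_e)$. All thresholds are multiples of $\gamma/4$, so a uniform integer in $\{0,\dots,4r_e/\gamma-1\}$ determines which monitors ring. We $\delta$-sample that integer and carry out the inspection.

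The algorithm performs at most $Q$ such leaps, with $\delta=\epsilon/(8Q)$, and gives up if it has not halted by then. When it gives up, it returns an arbitrary output. It runs in polynomial time. With exact sampling its error would be at most $3\epsilon/4$, and approximate sampling adds at most $2Q\delta=\epsilon/4$. ∎

## 4 General Multi-Counter Automata

We can now prove the main theorem.

**Theorem 2.** *There is an algorithm that, given any pMCA $M$ and $0<\epsilon<1$, $\epsilon$-samples the outcome of $M$ in time polynomial in $|M|$ and $\log(1/\epsilon)$. The number of counters is part of the input, and all numbers are given in binary.*

*Proof.* Take $T_0\ge1$ from Lemma 2, for error $\epsilon/3$. Let $\gamma$ be the largest power of two with $\gamma\le\epsilon/(3T_0)$. Then $\Pr(\zeta\le T_0)\le\epsilon/3$.

Map the triple $(\rho,s_\rho,X_\rho)$ to itself if $X_\rho$ has a nonpositive entry. Otherwise map it to $(\infty,\mathcal C)$, where $\mathcal C$ is the strongly connected component of $s_\rho$. If $\zeta>T_0$ and the event of Lemma 2 holds, the result is the outcome of the run of $M$. So it suffices to sample the triple by Theorem 1, with error $\epsilon/3$. ∎

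The outcome can be made to include the number of uses of each transition before termination, and hence any accumulated reward. For each transition, add a counter that starts at 1 and is incremented when that transition is used.

**Corollary 1.** *Let $q$ be a termination probability of a pMCA $M$. More generally, let $q$ be the probability that the outcome satisfies a polynomial-time decidable condition.*

1. *A randomized algorithm computes, with probability at least $1-\delta$, a number within additive error $\epsilon$ of $q$. It runs in time polynomial in $|M|$, $1/\epsilon$ and $\log(1/\delta)$.*
2. *A deterministic algorithm with one call to a #P oracle computes a number within additive error $\epsilon$ of $q$. It runs in time polynomial in $|M|$ and $\log(1/\epsilon)$.*

*Proof.* For part 1, take $O(\epsilon^{-2}\log(2/\delta))$ independent $(\epsilon/2)$-samples and apply Hoeffding's inequality.

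For part 2, pad the $\epsilon$-sampler so that it always uses exactly $\ell$ coins, where $\ell$ is polynomial in $|M|$ and $\log(1/\epsilon)$. The number of coin sequences whose output satisfies the condition is a #P function. Divide it by $2^\ell$. ∎

### 4.1 Can the dependence on the error be improved?

For one counter with unit updates, the oracle in part 2 is not needed for termination probabilities [18]. In the other cases it is.

**Theorem 3.** *Given $M$, and $k$ in unary, consider the problem of computing $\Pr(\tau<\infty)$ within additive error $2^{-k}$. This problem is polynomial-time Turing equivalent to #P. It remains #P-hard in each of the following cases:*

1. *two counters, unit updates, $X_0=(1,1)$, and all probabilities in $\{\frac12,1\}$;*
2. *one counter with binary updates.*

*Proof.* The upper bound is Corollary 1.

Case 2 is the familiar counting version of knapsack (compare [12]). Start the counter at $B+1$, subtract each of the given positive weights with probability $1/2$, and then stay in a state with update 0. The probability of not terminating is the fraction of subsets of weight at most $B$.

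For case 1 we reduce from counting the satisfying assignments of a 3-CNF formula $\Phi$ [20]. We encode assignments by residues, as in [19], and simulate zero tests by inclusion and exclusion.

Associate the $j$-th variable with the $j$-th prime, and let $P$ be the product of these primes. Call $N\ge0$ *good* if its residues modulo these primes all lie in $\{0,1\}$ and form a satisfying assignment. By the Chinese remainder theorem, the number of good $N<P$ equals the number $\#\Phi$ of satisfying assignments. Goodness is a conjunction of $r$ conditions "$N\bmod q_l\in A_l$", one for each variable and one for each clause. Each $q_l$ is a product of at most three of the primes, so it is polynomially bounded.

Write $y_c=X^c-1$. Thus $y_1=y_2=0$ initially, and a run terminates when some $y_c$ becomes negative. Let $\eta$ be the largest power of two with $\eta\le1/(16(r+1)P^2)$. An event of probability $\eta$ can be produced by polynomially many fair coin tosses. There are two special states: *rest*, which loops with update 0, and *fail*, which decrements a counter forever. For $\beta\in\{0,1\}$, the automaton $M_\beta$ keeps a parity bit, initially 0, and runs as follows.

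- **Phase 0.** Repeat: with probability $\eta$ leave the loop, and otherwise increment $y_1$.
- **Phase $l$, for $l=1,\dots,r$.** The *source* is $y_1$ if $l$ is odd and $y_2$ if $l$ is even. Repeat: with probability $\eta$ leave the loop, and otherwise decrement the source and increment the other counter. The number $n_l$ of these transfers is stored modulo $q_l$ in the control state. After the loop, go to *fail* if $n_l\bmod q_l\notin A_l$. Otherwise toss a fair coin. On heads, flip the parity bit and *probe* the source: decrement it, and then increment it.
- **End.** Go to *rest* if the parity bit equals $\beta$, and to *fail* otherwise.

The automaton has polynomial size. Let $\nu_\beta$ be its probability of not terminating. This is the probability of reaching *rest* with $y_1,y_2\ge0$ throughout.

To compute $\nu_0-\nu_1$, fix the number $N$ of increments in phase 0 and the numbers $n_1,\dots,n_r$, and sum over the $r$ coins. A probe terminates the run exactly when the source is 0, and it does not affect later counter values. So the coin of phase $l$ contributes the factor
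$$\tfrac12-\tfrac12\mathbf 1[\text{source}>0]=\tfrac12\mathbf 1[\text{source}=0].$$
Only the choices in which every phase empties its source remain. These have $n_1=\dots=n_r=N$, and they avoid *fail* in phases $1,\dots,r$ exactly when $N$ is good. With $\lambda=(1-\eta)^{r+1}$ we get
$$\nu_0-\nu_1=2^{-r}\eta^{r+1}\sum_{N\text{ good}}\lambda^N.$$
Goodness has period $P$, so
$$P(1-\lambda)\,2^r\eta^{-(r+1)}(\nu_0-\nu_1)=P\cdot\frac{\sum_{N<P,\ N\text{ good}}\lambda^N}{\sum_{N<P}\lambda^N}\ \in\ \big[\lambda^P\,\#\Phi,\ \lambda^{-P}\,\#\Phi\big].$$
We have $\lambda^P\ge1-1/(16P)$ and $\#\Phi\le P$. So the left-hand side is within $1/8$ of $\#\Phi$. The factor multiplying $\nu_0-\nu_1$ is a rational number of polynomial length. Hence polynomially many bits of $\nu_0$ and $\nu_1$ determine $\#\Phi$. ∎

Additive error also cannot be replaced by relative error for all the events in Corollary 1. Take a vector addition system with states and a target state. Turn the target into *rest*, give every other state a transition to *fail*, and choose transitions uniformly. With the counters shifted by one as above, the probability of not terminating is positive exactly when the target state is reachable. That question is EXPSPACE-hard [15].

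## 5 Tests, Queues, and Model Checking

A **guarded automaton** has control states, counters $x\in\mathbb Z^d$, and a list of *tests* $\ell_j(x)>0$, where the $\ell_j$ are affine forms with integer coefficients. Each transition has an update, a positive integer weight, and a guard, which is a Boolean combination of tests. At each step, a transition that leaves the current state and whose guard holds is chosen with probability proportional to its weight. If there is none, the configuration stays as it is.

This model includes p1CAs with their zero tests and the multi-counter automata of [5]. A **switch** is a step that changes the truth value of some test.

**Theorem 4.** *Let $M$ be a guarded automaton, and let $r,T\ge1$. Let $t^*$ be the smaller of $T$ and the time of the $r$-th switch. Then $t^*$ and the configuration at time $t^*$ can be jointly $\epsilon$-sampled in time polynomial in $|M|$, $r$, $\log T$ and $\log(1/\epsilon)$.*

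*Proof.* Suppose the run has been simulated up to time $t<T$. Until the next switch, the enabled transitions and their probabilities depend only on the control state. Build a pMCA with these transitions and the following counters:

- for each test, a counter holding $\ell_j(x)$ if the test is now true, and $1-\ell_j(x)$ if it is now false;
- a counter that starts at $T-t$ and is decremented at every step;
- for each transition, a counter that starts at 1 and counts its uses.

This pMCA terminates at the next switch or at time $T$, whichever comes first. Its outcome determines the configuration of $M$ at that moment. Sample the outcome by Theorem 2 with error $\epsilon/r$, and repeat at most $r$ times. Give up if a sample reports more steps than remain. Since at most $T$ steps are simulated, all numbers have length polynomial in $|M|$ and $\log T$. ∎

Our results also apply to the steady state of parallel queues driven by a common Markov chain. Suppose the control chain of a pMCA is irreducible and starts in its stationary distribution $\pi$. Define queue lengths by $Q_0=\mathbf 0$ and $Q_t=\max\{Q_{t-1}+w_{e_t},\mathbf 0\}$, coordinatewise.

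**Corollary 2.** *For these queues and a vector $B$ of positive integers, the limit $\lim_{t\to\infty}\Pr(Q_t^c<B^c\text{ for all }c)$ can be approximated within the bounds of Corollary 1.*

*Proof.* We use the duality of Loynes [16]. The value $Q^c_t$ is the largest sum of the $c$-th updates over a suffix, possibly empty, of $e_1,\dots,e_t$. Replace each transition $(u,p,w,u')$ by $(u',\pi_up/\pi_{u'},-w,u)$. Start this reversed automaton with counters $B$, in a state drawn from $\pi$. Then $\Pr(Q_t^c<B^c\text{ for all }c)=\Pr(\tau>t)$, which tends to $\Pr(\tau=\infty)$. The vector $\pi$ is rational and computable in P-time, and one extra initial state can draw from it. ∎

### 5.1 Application to $\omega$-regular model checking for pMCAs

Let the control states of a pMCA be labeled by letters of an alphabet $\Sigma$, and let $\sharp\notin\Sigma$. If $\tau=\infty$, the **trace** of the run is the sequence of labels of $s_0,s_1,\dots$. If $\tau<\infty$, it consists of the labels of $s_0,\dots,s_\tau$ followed by $\sharp^\omega$.

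**Theorem 5.** *Given a labeled pMCA $M$ and a deterministic Rabin automaton $\mathcal R$ over $\Sigma\cup\{\sharp\}$, let $q$ be the probability that $\mathcal R$ accepts the trace. Both parts of Corollary 1 hold for $q$, with running times that are also polynomial in $|\mathcal R|$. In particular, they hold for every fixed $\omega$-regular or LTL property of the trace.*

*Proof.* Form the product pMCA, whose control state also records the state of $\mathcal R$ after reading the labels seen so far. If $\tau<\infty$, the trace is accepted exactly when $\mathcal R$ accepts $\sharp^\omega$ from the state recorded in $s_\tau$.

Almost every run of the finite control chain visits infinitely often exactly the states of the BSCC that it enters. So on the event $\tau=\infty$, acceptance is almost surely determined by that BSCC. In both cases acceptance is a polynomial-time decidable condition on the outcome of the product, and Corollary 1 applies. ∎

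Theorem 5 concerns runs stopped at the first zero, and Theorem 4 pays for every switch. Neither subsumes the model checking theorem of [18], which allows unboundedly many zero tests on its single counter. We leave open whether one such counter can be added to Theorem 2. We also leave open whether part 1 of Corollary 1 can be made deterministic.

## A Proofs of the Background Lemmas

### A.1 Proof of Lemma 1

We first recall why a binomial variable with parameters $N$ and rational $p$ can be $\delta$-sampled in time polynomial in $\log N$, the length of $p$, and $\log(1/\delta)$; see [10, 6, 8]. It is enough to achieve error $O(\delta)$.

For $p=1/2$, propose an integer $j\in[0,N]$ uniformly among those within $\sqrt{N\ln(2/\delta)}$ of $N/2$. By Hoeffding's inequality, this window misses mass at most $\delta$. Accept $j$ with probability $\binom Nj/\binom N{\lfloor N/2\rfloor}$, which can be computed to polynomially many bits in P-time from Stirling's series. Since $\binom N{\lfloor N/2\rfloor}=O(2^N/\sqrt N)$, a proposal is accepted with probability $\Omega(1/\sqrt{\ln(2/\delta)})$. So polynomially many trials suffice.

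For general $p$, compare $N$ uniform reals with $p$ one binary digit at a time, keeping only counts. Each digit requires one binomial with parameter $1/2$. After $\lceil\log(N/\delta)\rceil$ digits, all comparisons are decided except with probability $\delta$. Multinomial variables are sampled as sequences of binomials.

Now let the chain have $n'$ states and transition matrix $P_0$, and let $T=2^h$. Let $\eta$ be the largest power of two with $\eta\le\delta/(2n'T)$. For $j=1,\dots,h$, obtain $P_j$ from $P_{j-1}^2$ by rounding every entry down to a multiple of $\eta$, and adding the deficit of each row at a position where $P_{j-1}^2$ is positive. Then $P_j$ is stochastic, and its support is contained in that of $P_{j-1}^2$. Corresponding rows of the two matrices are within total variation distance $n'\eta$.

For $P_j(u,v)>0$, define a random *$(j,u,v)$-path* as follows. If $j=0$, it is a transition from $u$ to $v$, chosen in proportion to its probability. If $j>0$, choose a midpoint $z$ with probability
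$$\frac{P_{j-1}(u,z)\,P_{j-1}(z,v)}{P_{j-1}^2(u,v)},$$
and concatenate independent $(j-1,u,z)$- and $(j-1,z,v)$-paths.

Let $D_j(u)$ be the law of a $(j,u,v)$-path when $v$ is drawn from row $u$ of $P_j$. Let $\mathrm{err}_j$ be the largest distance, over $u$, between $D_j(u)$ and the true law of $2^j$ steps from $u$. If $v$ were drawn from row $u$ of $P_{j-1}^2$ instead, the path would consist of two successive samples from $D_{j-1}$. Hence $\mathrm{err}_0=0$ and $\mathrm{err}_j\le2\,\mathrm{err}_{j-1}+n'\eta$. This gives $\mathrm{err}_h\le Tn'\eta\le\delta/2$.

To sample the transition counts under $D_h$, draw the final state and then work down from $j=h$ to $j=0$. At each level, store only the number of $(j,u,v)$-paths for each pair $u,v$. One multinomial for each pair distributes these paths among the midpoints, or among the parallel transitions if $j=0$. This takes polynomially many binomials, all with $N\le T$, and we sample them with total error at most $\delta/2$. ∎

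### A.2 Proof of Lemma 2

Let $p$ be the least transition probability, and let $F\subseteq V$. From any state, with probability at least $p^n$, the control chain reaches within $n$ steps either $F$ or a state from which $F$ is unreachable. The time until this happens therefore has its first four moments bounded by $2^{\mathrm{poly}(|M|)}$.

For a counter $c$ and a state $v$ in a BSCC, let $\xi$ be the change of counter $c$ between consecutive visits to $v$, and let $\mu_l=\mathbb E\xi^l$. Since $|\xi|$ is at most $W$ times the return time, $\mu_4\le2^{\mathrm{poly}(|M|)}$. By first-step analysis, $\mu_1$ and $\mu_2$ are obtained by solving nonsingular rational linear systems of polynomial size. So each of them is either 0 or at least $2^{-\mathrm{poly}(|M|)}$ in absolute value.

We can thus fix $C=2^{\mathrm{poly}(|M|)}\ge2$ that bounds all of the following, for all such $c$ and $v$:

- $W$ and $\mu_4$;
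- the expected times in the first paragraph, and the expected return time to $v$;
- $1/|\mu_1|$ and $1/\mu_2$, whenever they are finite.

Let $0<\delta\le1/2$, and fix $c$ and $v$. Let $\tau_{c,v}$ be the first time at which $s_t=v$ and $X^c_t\le0$. Except with probability $\delta$, the first visit to $v$ happens by time $C/\delta$ or never. Condition on a history in which it happens by that time. Counter $c$ then has a value $x\le2C^2/\delta$.

The values of the counter at successive visits to $v$ are $S_j=x+\xi_1+\dots+\xi_j$, where the $\xi_j$ are independent copies of $\xi$. Let $J$ be the first $j\ge0$ with $S_j\le0$. We claim that
$$\Pr(N<J<\infty)\le\delta\qquad\text{for }N=\lceil C/\delta\rceil^a, \tag{8}$$
where $a$ is a sufficiently large absolute constant. If $x\le0$ or $\mu_2=0$, then $J\in\{0,\infty\}$ and (8) is trivial. So assume that $x>0$ and $\mu_2>0$.

*Case $\mu_1\ne0$.* We have $\mathbb E(S_j-x-j\mu_1)^4\le3j^2\,\mathbb E(\xi-\mu_1)^4\le48Cj^2$. Therefore
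$$\Pr\big(|S_j-x-j\mu_1|\ge j|\mu_1|/2\text{ for some }j\ge N\big)\le\sum_{j\ge N}\frac{768\,C^5}{j^2}\le\delta.$$
Suppose this event does not occur. If $\mu_1>0$, then $S_j>0$ for all $j\ge N$. If $\mu_1<0$, then $S_N\le x-N/(2C)\le0$. Either way $J\le N$ or $J=\infty$.

*Case $\mu_1=0$.* Let $R=N^{3/8}$, which is at least $x$. Let $\nu$ be the first $j$ such that $S_j\notin(0,R]$ or $j=N$. Put $\Xi=\max_{j\le N}|\xi_j|$, so that $\mathbb E\,\Xi^4\le NC$. We have $S_\nu\ge-\Xi$ and $|S_\nu-x|\le R+\Xi$. Optional stopping gives $\mathbb ES_\nu=x$ and $\mu_2\,\mathbb E\nu=\mathbb E(S_\nu-x)^2$. Hence
$$\Pr(S_\nu>R)\le\frac{x+(NC)^{1/4}}{R},\qquad\Pr(\nu=N)\le\frac{C\big(2R^2+2(NC)^{1/2}\big)}{N}.$$
If $J>N$, one of these two events occurs. For large $a$ the two bounds sum to at most $\delta$. This proves (8).

By Markov's inequality, the first $N$ returns to $v$ take more than $NC/\delta$ steps with probability at most $\delta$. So, for $T_0=\lceil(N+1)C/\delta\rceil$,
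$$\Pr(T_0<\tau_{c,v}<\infty)\le3\delta.$$
Also, $s_{T_0}$ lies outside the BSCCs with probability at most $C/T_0\le\delta$. If $s_{T_0}$ lies in a BSCC and $T_0<\tau<\infty$, then $\tau=\tau_{c,v}$ for some counter $c$ and some state $v$ of that BSCC. The total failure probability is therefore at most $(3dn+1)\delta$. Taking $\delta=\epsilon/(3dn+1)$ proves the lemma. ∎
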